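\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\begin{frontmatter}

\title{Transporting a Model by Feature Marginals:\\ Pairs Suffice, Single Features Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the features of a data stream evolve, an old model can be reused only after its weights are carried to the new features. Distribution Adaptable Learning computes this transport from the one-dimensional marginals of the features. We study how much marginal information is needed when $d$ features are an evolving linear mixture of a known $r$-dimensional source, with no independence or parametric assumption on the source. We prove that pairs suffice. For every moment-determinate source, every $d\ge r$ and almost every mixing matrix, the two-dimensional marginals determine the matrix up to symmetries of the source. If $d\ge r^{1+\Omega(1)}$ and the matrix is slightly perturbed, this identification is locally stable with polynomial loss, and a polynomial-time algorithm tracks the model without labels or error accumulation. In contrast, separately sampled one-dimensional marginals of noisy features fail for every sub-Gaussian source. For $d=r$, they need $\exp(\Omega(d^{1/3}))$ samples or $\Omega(d)$ labels. Finally, the required pair statistics can be read from the sampling noise of single-feature encodings computed on a common batch. Such encodings can therefore transport a model through their joint fluctuations.
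\end{abstract}

\end{frontmatter}

\section{Introduction}

A deployed model rarely keeps seeing the features it was trained on. Sensors age and interfere with one another, and upstream feature extractors are updated. The underlying population may stay the same while each recorded feature becomes a different combination of its attributes. Labels are scarce in such a stream and old batches are discarded. One would therefore like to carry the old model to the new features using only small summaries of unlabeled data.

Xu et al.~\cite{dal} proposed a way to do this in their Distribution Adaptable Learning (DAL) framework. DAL encodes the marginal distribution of each feature, computes an optimal transport plan between the old and new encodings, and applies the plan to the weights. Its bound for model reuse is good when the transported model has small risk, but that risk is not itself bounded. Efficient learning of the transport matrix is left there as future work. Behind both issues is a basic question: \emph{do feature marginals contain the information needed to transport a model?}

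Existing theory answers this only for special sources. Recovering a linear combination from its one-dimensional law is the problem of unlinked linear regression, which is not identifiable in general \cite{azadkia,balabdaoui}. Pairs of features suffice for Gaussian sources and for independent sources \cite{comon}. The identifiability conditions for linear domain maps in \cite{gulrajani} use the joint distribution. Since pairwise marginals usually say little about a joint law, one might expect the required order of marginals to grow with the complexity of the source.

We show that order two is enough for almost every mixing matrix, whatever the dependence within the source. We call the resulting framework Pairwise Marginal Transport (PMT). There are four contributions.

\begin{itemize}
\item \textbf{Pairs identify the transport.} For every moment-determinate source and almost every mixing matrix, including square ones, the pairwise marginals determine everything that the joint law determines (Theorem~\ref{thm:id}).
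\item \textbf{Pairs are stable.} With slightly redundant and slightly perturbed features, pairwise moments detect an infinitesimal change as well as the full moment tensors do, up to a polynomial factor. This factor does not depend on the source (Theorem~\ref{thm:stable}).
\item \textbf{Single features fail.} For every sub-Gaussian source, separately sampled one-dimensional marginals need superpolynomially many samples, however slow the evolution is. In the square case, polynomially many samples do not even reduce the order of the number of labels needed (Theorem~\ref{thm:lower}).
\item \textbf{The encodings of DAL can still be made to work.} We give a polynomial-time tracker whose error depends only polylogarithmically on the horizon. One version sees nothing but single-feature encodings and uses the correlation of their sampling errors (Theorem~\ref{thm:track}).
\end{itemize}

Section~2 sets up the problem and the framework. Section~3 proves the first three theorems. Section~4 gives two implementations and their convergence analysis. Section~5 discusses related work, Section~6 works out an example, and Section~7 concludes.

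\section{The Marginal Transport Problem}

\subsection{Notations and Problem Setting}

Let $2\le r\le d$. The \emph{source} is a random vector $Z\in\R^r$ with law $\mu$, mean zero and identity covariance. At time $t=0,\dots,T$ the features are
\begin{equation}\label{eq:model}
X_t=A_tZ+\sigma\xi ,\qquad A_t\in\R^{d\times r},\quad \xi\sim N(0,I_d),
\end{equation}
where $\sigma\ge0$ and $\xi$ is independent of $Z$.

In the initiation stage the learner obtains $\mu$, $\sigma$, $A_0$ and a linear model with scores $\mathbf W^\top Z$. We treat these as exactly known. In the evolving stage, each time step brings a batch of $n$ unlabeled copies of $X_t$. All copies are independent given the trajectory $(A_t)$. The goal is the \emph{transported model} $\mathbf W_t=(A_t^+)^\top\mathbf W$, where $A^+$ is the pseudoinverse. When $A_t$ has rank $r$, it reproduces the old scores up to noise:
\[
\mathbf W_t^\top X_t=\mathbf W^\top Z+\sigma\mathbf W_t^\top\xi .
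\]

Because $\mu$ is unrestricted, Eq.~\eqref{eq:model} covers more than linear changes of the raw input. The vector $Z$ may be any whitened list of $r$ fixed functions of the raw instance and its label. This includes nonlinear and class-dependent drift within a fixed dictionary.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sv_j$ for the $j$-th largest singular value (zero beyond the rank). The rows of $A$ are $a_1,\dots,a_d$. For a symmetric $k$-tensor $Q$, a vector $a$ and a skew-symmetric matrix $K$, put
\[
Q[a]=Q(a,\dots,a,\cdot)\in\R^r,\qquad
(K\cdot Q)(x_1,\dots,x_k)=\sum_{j=1}^kQ(x_1,\dots,K^\top x_j,\dots,x_k).
\]
The source is \emph{$\beta$-sub-Gaussian} if $\E e^{\ip vZ}\le e^{\beta^2|v|^2/2}$ for all $v$. Within a proof, $C$ may change from line to line and depends only on the parameters declared fixed. Table~\ref{tab} lists the remaining notation.

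\begin{table}[h]
\centering\small
\caption{Notation for the source and its symmetries.}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$M_k$ & Moment tensor $\E Z^{\otimes k}$\\
$\cG$ & Group of $R\in O(r)$ such that $RZ$ has law $\mu$\\
$\cG_p$ & Group of $R\in O(r)$ that preserve $M_3,\dots,M_p$\\
$\fg$ & Lie algebra of $\cG_p$: skew $K$ with $K\cdot M_k=0$ for $3\le k\le p$\\
$\kappa$ & A number in $(0,1]$ with $\max_{3\le k\le p}|K\cdot M_k|\ge\kappa\dist(K,\fg)$ for all skew $K$\\
\bottomrule
\end{tabular}
\end{table}

For $R\in\cG$, the matrices $A$ and $AR$ generate the same data. So even the joint law determines $A$ only up to $\cG$. A positive $\kappa$ always exists, and it measures how well the \emph{full} moment tensors detect a small rotation.

Our quantitative upper bounds use a standard perturbation model \cite{bhaskara}.

\begin{definition}
For $0<\varepsilon\le1$, a random matrix is \emph{$\varepsilon$-smoothed} if its rows are independent and $a_i\sim N(\bar a_i,\varepsilon^2I_r/r)$ for some fixed vectors with $|\bar a_i|\le1$.
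\end{definition}

We allow any dependence across time. For instance, an adversary may choose a whole trajectory, and one small Gaussian matrix may then be added to all of its terms.

\subsection{The PMT Framework}

Fix $p\ge3$ with $\E|Z|^p<\infty$. The \emph{pair moments} of $A$ are
\begin{equation}\label{eq:S}
S(A)_{k,i,j}=\E\big[\ip{a_i}Z^{k-1}\ip{a_j}Z\big]=M_k(a_i,\dots,a_i,a_j),
\qquad 2\le k\le p,\quad 1\le i,j\le d.
\end{equation}
Since the noise law is known, they are determined by the two-dimensional marginals of $X$. The block $k=2$ is $AA^\top$. For fixed $k$ and $i$, the entries form the vector $A\,M_k[a_i]$. Also, $S(AR)=S(A)$ for $R\in\cG_p$.

PMT maintains an estimate $\hat A$. Given an estimate $\hat S_t$ of $S(A_t)$, it replaces $\hat A$ by $\hat A+H$, where $H$ solves
\begin{equation}\label{eq:pmt}
\min_{H\in\R^{d\times r}}\ \big|S(\hat A)+DS(\hat A)H-\hat S_t\big|^2+\lambda|H|^2 .
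\end{equation}
Here $DS$ is the derivative of $S$. The output $(\hat A^+)^\top\mathbf W$ can be used directly, or as the prior in the reuse regularizer of DAL.

\section{Theoretical Analysis}

We first record the known inequalities that we use. Let $\mathsf D(G)$ be the relative entropy of a random vector $G$ with respect to the standard Gaussian of the same dimension.

\begin{lemma}[Gaussian entropy inequalities]\label{lem:ent}
(a) If $\int zz^\top d\mu(z)=I_r$, then every random vector $G\in\R^r$ satisfies
\[
\int|z|^2\,\mathsf D\big(\ip Gz/|z|\big)\,d\mu(z)\le\mathsf D(G).
\]
(b) If $\xi\sim N(0,1)$ is independent of $Y$ and $0\le u\le1$, then $\mathsf D(\sqrt u\,Y+\sqrt{1-u}\,\xi)\le u\,\mathsf D(Y)$.
\end{lemma}

Part (a) is the entropic geometric Brascamp--Lieb inequality \cite{carlen,lehec}. The finitely supported case implies the general one by truncating $\mathsf D$ and applying Carath\'eodory's theorem. Part (b) is entropy decay for the Ornstein--Uhlenbeck semigroup \cite{bgl}.

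\begin{lemma}[Two standard estimates]\label{lem:std}
(a) If each of the $q$ columns of a matrix is at distance at least $x$ from the span of the others, then $\sv_q\ge x/\sqrt q$.

(b) (Marcinkiewicz--Zygmund \cite{ren}) For independent real $Y_1,\dots,Y_n$ and $q\ge2$,
\[
\Big\|\sum_j(Y_j-\E Y_j)\Big\|_{L^q}\le C\sqrt{qn}\,\max_j\|Y_j\|_{L^q}.
\]
\end{lemma}

\subsection{Identifiability from Pairs}

\begin{theorem}\label{thm:id}
Let $d\ge r$ and $\E|Z|^p<\infty$. For Lebesgue-almost every $A\in\R^{d\times r}$ and all $B\in\R^{d\times r}$,
\[
S(B)=S(A)\quad\Longleftrightarrow\quad B=AR\ \text{ for some }R\in\cG_p .
\]
If $\mu$ is determined by its moments, then almost every $A$ has the following property. Whenever $BZ+\sigma\xi$ and $AZ+\sigma\xi$ have the same two-dimensional marginals, we have $B\in A\cG$, and hence their joint laws agree.
\end{theorem}

The covariance leaves a rotation with $r(r-1)/2$ parameters undetermined. The usual dimension count gains one equation from each generic row, so it would need about $r^2/2$ features. Theorem~\ref{thm:id} needs only $r$, and it assumes no genericity of $\mu$.

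The reason is that the pairs containing feature $i$ reveal the whole gradient of a moment polynomial at $a_i$. These gradient equations may be highly dependent. The next lemma shows that enough of them are always independent. Put
\[
b(\tau)=\binom r2-\binom{r-\tau}2=\frac{\tau(2r-\tau-1)}2 .
\]

\begin{lemma}\label{lem:grad}
Let $\cV$ be a linear space of polynomials on $\R^r$. Suppose that for every linear subspace $U\subseteq\R^r$, the restrictions of $\cV$ to $U$ form a space of dimension at most $b(\dim U)$. Then for almost every $(a_1,\dots,a_{r-1})$, the only $Q\in\cV$ with $\nabla Q(a_1)=\dots=\nabla Q(a_{r-1})=0$ is $Q=0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:grad}}\quad
Taking $U=\R^r$ and $U=\{0\}$ shows that $\dim\cV\le\binom r2$ and that every $Q\in\cV$ vanishes at the origin.

For a subspace $\cW\subseteq\cV$, let $\cE(\cW)$ be the span of $\{\nabla Q:Q\in\cW\}$ over the field of rational functions. Let $\tau(\cW)$ be its dimension. This is the rank of $Q\mapsto\nabla Q(x)$ on $\cW$ for almost every $x$. It is positive unless $\cW=0$.

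\begin{itemize}
\item \textbf{Step 1: Every subspace satisfies $\dim\cW\le b(\tau(\cW))$.}

Let $\tau=\tau(\cW)\ge1$. Choose $Q_1,\dots,Q_\tau\in\cW$ whose gradients form a basis of $\cE(\cW)$, and let $\Phi=(Q_1,\dots,Q_\tau)$. Choose $x_0$ at which $D\Phi$ has rank $\tau$ and $\ip{x_0}{\nabla Q_1(x_0)}\ne0$. This is possible because $\ip x{\nabla Q_1(x)}$ is a nonzero polynomial, by Euler's identity.

Near $x_0$, the gradient of each $Q\in\cW$ lies in the row space of $D\Phi$. Hence $Q=h\circ\Phi$ near $x_0$ for some function $h$.

Since $x_0\notin\ker D\Phi(x_0)$, this kernel has a $\tau$-dimensional complement $U$ that contains $x_0$. The restriction $\Phi|_U$ is a local diffeomorphism at $x_0$. If $Q$ vanishes on $U$, then $h$ vanishes near $\Phi(x_0)$, so $Q=0$. Restriction to $U$ is therefore injective on $\cW$, which gives the claim.

\item \textbf{Step 2: Two equal consecutive ranks force a large subspace of small rank.}

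Call a tuple of points \emph{generic} if its coordinates are algebraically independent over the countable field generated by the coefficients of a fixed basis of $\cV$. Almost every tuple is generic.

Let $\cV(a_1,\dots,a_k)$ consist of the $Q\in\cV$ whose gradients vanish at these points. Its dimension $n_k$ is the same for all generic $k$-tuples. Put $\tau_k=n_{k-1}-n_k$. Then $\tau_k=\tau(\cV(a_1,\dots,a_{k-1}))$ for every generic $(k-1)$-tuple, so $\tau_1\ge\tau_2\ge\cdots$. We claim that
\begin{equation}\label{eq:stationary}
\tau_j=\tau_{j+1}=\tau>0\quad\Longrightarrow\quad (j+1)\tau+n_{j+1}\le b(\tau).
\end{equation}

We use the exchange argument of \cite{adlandsvik,nenashev,blomenhofer}. Let $a=(a_1,\dots,a_j)$ be generic, and let $a^{-i}$ omit $a_i$. The spaces $\cE(\cV(a))\subseteq\cE(\cV(a^{-i}))$ both have dimension $\tau$, so they are equal. Thus replacing one point of a generic $(j-1)$-tuple by a new generic point does not change its space $\cE$. Any two generic $(j-1)$-tuples can be changed in this way into a common third one. So they all have the same space $\cE_0$.

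Let $\cW=\{Q\in\cV:\nabla Q\in\cE_0\}$. It contains every $\cV(a^{-i})$ and has $\tau(\cW)=\tau$. Put $\cW_i=\cW\cap\cV(a_1,\dots,a_i)$. For $1\le i\le j$, the space $\cW_{i-1}$ contains $\cV(a^{-i})$, on which $Q\mapsto\nabla Q(a_i)$ has rank $\tau$. Hence $\dim\cW_{i-1}-\dim\cW_i\ge\tau$. Since $\cW_j=\cV(a)$,
\[
\dim\cW\ge j\tau+n_j=(j+1)\tau+n_{j+1}.
\]
Step 1 now gives Eq.~\eqref{eq:stationary}.

\item \textbf{Step 3: Counting the points.}

Let $k$ be the least index with $n_k=0$. It exists because $n_i>0$ implies $\tau_{i+1}>0$. We must show that $k\le r-1$.

If $\tau_1>\dots>\tau_k$, then $k(k+1)/2\le\dim\cV\le r(r-1)/2$, and we are done.

Otherwise let $j$ be the last index with $\tau_j=\tau_{j+1}=\tau>0$, and write $k=j+1+u$. The last $u$ ranks are distinct positive integers smaller than $\tau$. So $u\le\tau-1$ and $n_{j+1}\ge u(u+1)/2$. By Eq.~\eqref{eq:stationary},
\[
k\le r-\frac{\tau+1}2-\frac{u(u+1)}{2\tau}+u
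=r-1-\frac{(\tau-u)(\tau-u-1)}{2\tau}\le r-1 .
\]
\end{itemize}
This proves the lemma.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:id}}\quad
Let $P(x)=\sum_{k=3}^pM_k(x,\dots,x)/k$. For any polynomial $Q$ write $Q_R(x)=Q(R^\top x)$. Then $P_R=P$ if and only if $R\in\cG_p$.

\begin{itemize}
\item \textbf{Step 1: Reducing to gradients on an orbit.}

Assume that $A$ has rank $r$ and $S(B)=S(A)$. Then $BB^\top=AA^\top$, so $B=AR$ with $R\in O(r)$. Summing Eq.~\eqref{eq:S} over $3\le k\le p$ gives $AR\nabla P(R^\top a_i)=A\nabla P(a_i)$. Therefore
\begin{equation}\label{eq:gradeq}
\nabla P_R(a_i)=\nabla P(a_i),\qquad i=1,\dots,d.
\end{equation}

The orbit $\cO=\{P_R:R\in O(r)\}$ is a compact manifold. Its tangent space at $Q$ consists of the polynomials $\ip{K^\top x}{\nabla Q(x)}$ with $K$ skew. The restriction of such a polynomial to a subspace $U$ depends only on $K|_U$. If $\dim U=\tau$, the skew matrices vanishing on $U$ form a space of dimension $\binom{r-\tau}2$. So every tangent space satisfies the hypothesis of Lemma~\ref{lem:grad}.

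\item \textbf{Step 2: The first $r-1$ rows leave finitely many candidates.}

This is clear if $N=\dim\cO$ is zero, so let $N\ge1$. For $a=(a_1,\dots,a_{r-1})$, define $e_a(Q)=(\nabla Q(a_i))_{i<r}$ on $\cO$. Let $\mathcal C_a$ be the set where $e_a$ is not an immersion. By Lemma~\ref{lem:grad} and Fubini's theorem, $\mathcal C_a$ is null for almost every $a$.

For such $a$, the image $e_a(\mathcal C_a)$ has zero $N$-dimensional Hausdorff measure, because $e_a$ is Lipschitz. Its preimage is also null, because $e_a$ is locally bi-Lipschitz off $\mathcal C_a$. Thus the closed set
\[
\mathcal B=\{(Q,a):e_a(Q)\in e_a(\mathcal C_a)\}
\]
is null.

The set $\mathcal B$ is invariant under $(Q,a)\mapsto(Q_R,Ra)$, and $O(r)$ acts transitively on $\cO$. So its slice at every $Q$ is null, including the slice at $P$. For almost every $a$, the compact fibre $e_a^{-1}(e_a(P))$ therefore avoids $\mathcal C_a$. Its points are isolated, so it is finite.

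\item \textbf{Step 3: One more row removes the wrong candidates.}

For each $Q\ne P$ in this fibre, $\nabla(Q-P)$ is a nonzero polynomial map. It is nonzero at almost every $a_r$. So for almost every $A$, Eq.~\eqref{eq:gradeq} forces $P_R=P$. This proves the first statement.
\end{itemize}
Finally, $\cG_3\supseteq\cG_4\supseteq\cdots$ is a decreasing chain of algebraic sets, so it stabilizes by Hilbert's basis theorem. If $\mu$ is determined by its moments, the limit is $\cG$. Apply the first statement to a $p$ with $\cG_p=\cG$.\qed

\subsection{Stability of Pairs}

An algorithm also needs the gradient equations to be well conditioned. This holds uniformly over all sources once the features are slightly redundant.

\begin{theorem}\label{thm:stable}
Fix integers $k\ge2$ and $s\ge1$. There is $C=C(k,s)$ with the following property. Let $M$ be any symmetric $k$-tensor on $\R^r$, and let $A$ be $\varepsilon$-smoothed with $d\ge Cr^{1+1/s}\log(r/\varepsilon)$. With probability at least $1-e^{-d/C}$,
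\begin{equation}\label{eq:stable}
|K\cdot M|\le(r/\varepsilon)^C\max_{i\le d}\big|(K\cdot M)[a_i]\big|\qquad\text{for all skew }K .
\end{equation}
\end{theorem}

The proof rests on a quantitative version of Step 1 of Lemma~\ref{lem:grad}. Let $\cV=\{K\cdot M:K\text{ skew}\}$ with the Frobenius inner product. For $\cW\subseteq\cV$, let $J_\cW(a):\cW\to\R^r$ be the map $Q\mapsto Q[a]$.

\begin{lemma}\label{lem:rank}
Let $c=k2^{k-1}$ and $\theta=(\varepsilon/r)^{C_k}$, with $C_k$ large enough. Let $a\sim N(\bar a,\varepsilon^2I_r/r)$. If $\tau\ge0$ is an integer and $\dim\cW>c\tau r$, then
\[
\Pr\big(\sv_{\tau+1}(J_\cW(a))>\theta\big)\ge2^{-k}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:rank}}\quad
Suppose that the probability is less than $2^{-k}$. Put $q=2^{k-1}\tau$. Then $kqr<\dim\cW\le r^2$, so $q\le r$. Let $F(x_1,\dots,x_k)$ be the orthogonal projection of $x_1\otimes\dots\otimes x_k$ onto $\cW$. It is symmetric and multilinear, and $\ip{F(x_1,\dots,x_k)}Q=Q(x_1,\dots,x_k)$ for $Q\in\cW$.

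\begin{itemize}
\item \textbf{Step 1: Every slice of $F$ is close to rank $q$.}

Let $h=\varepsilon/(k2^k\sqrt r)$, and fix $x_1,\dots,x_{k-1}$ of norm at most one. For $\omega\in\{\pm1\}^{k-1}$, put $a_\omega=a+h\sum_j\omega_jx_j$. By Pinsker's inequality, the laws of $a_\omega$ and $a$ are within $2^{-k-1}$ in total variation. Since $2^{k-1}(2^{-k}+2^{-k-1})<1$, some value of $a$ has $\sv_{\tau+1}(J_\cW(a_\omega))\le\theta$ for every $\omega$. Polarization gives
\[
\sum_\omega\omega_1\cdots\omega_{k-1}\,Q[a_\omega]=(2h)^{k-1}(k-1)!\;Q(x_1,\dots,x_{k-1},\cdot).
\]
Each map on the left is within $\theta$ of a map of rank at most $\tau$. Taking adjoints,
\begin{equation}\label{eq:slice}
\sv_{q+1}\big(F(x_1,\dots,x_{k-1},\cdot)\big)\le\theta':=\theta h^{1-k}.
\end{equation}
By symmetry, the free argument may be in any position.

\item \textbf{Step 2: Replacing each argument by $q$ fixed vectors.}

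We apply randomized range finding \cite{halko} once per argument. Assume for now that $q\ge1$. For $j=k,k-1,\dots,1$ we choose a list $U_j$ of $q$ vectors of norm at most one. Given $U_{j+1},\dots,U_k$, consider the maps
\[
N=F(e_{i_1},\dots,e_{i_{j-1}},\,\cdot\,,v_{j+1},\dots,v_k),\qquad v_l\in U_l,
\]
where the $e_i$ are coordinate vectors. There are at most $r^{k-1}$ such maps. By Eq.~\eqref{eq:slice}, each has a $q\times r$ matrix $\Pi$ with orthonormal rows such that $\|N\|\le\theta'$ on $\ker\Pi$.

If $\Omega_0$ is an $r\times q$ standard Gaussian matrix, then $\Pi\Omega_0$ is a square standard Gaussian matrix. Lemma~\ref{lem:std}(a) gives $\Pr(\sv_q(\Pi\Omega_0)\le x)\le q^{3/2}x$. Also, $|\Omega_0|\le2r$ with probability at least $3/4$. Take $x=r^{-k-1/2}/2$ and a union bound. We obtain $\Omega=\Omega_0/(2r)$ with
\[
\|\Omega\|\le1,\qquad\|(\Pi\Omega)^{-1}\|\le L_0:=4r^{k+3/2}\quad\text{for all these }\Pi .
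\]
Let $U_j$ be the columns of $\Omega$. With $y=(\Pi\Omega)^{-1}\Pi e_i$ we have $e_i-\Omega y\in\ker\Pi$. Hence
\begin{equation}\label{eq:sketch}
|Ne_i-N\Omega y|\le2L_0\theta',\qquad |y|\le L_0 .
\end{equation}

Let $\mathcal S$ be the span of all $F(v_1,\dots,v_k)$ with $v_l\in U_l$. Let $\delta_j$ be the largest distance from $\mathcal S$ of a vector $F(e_{i_1},\dots,e_{i_j},v_{j+1},\dots,v_k)$. Then $\delta_0=0$, and Eq.~\eqref{eq:sketch} gives
\[
\delta_j\le\sqrt r\,L_0\delta_{j-1}+2L_0\theta' .
\]
So $\delta_k\le r^C\theta'$ with $C$ depending only on $k$. If $q=0$, the same bound holds with $\mathcal S=0$, directly from Eq.~\eqref{eq:slice}.

\item \textbf{Step 3: Counting dimensions.}

The numbers $(K\cdot M)(v_1,\dots,v_k)$ depend on $K$ only through the $kq$ vectors $K^\top v$ with $v\in U_1\cup\dots\cup U_k$. Therefore $\dim\mathcal S\le kqr<\dim\cW$.

Take a unit $Q\in\cW$ orthogonal to $\mathcal S$. Each of its entries is at most $\delta_k$ in absolute value. So $1\le r^{k/2}\delta_k\le r^{k/2+C}h^{1-k}\theta$, which is false when $C_k$ is large enough.
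\end{itemize}
This contradiction proves the lemma.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:stable}}\quad
Put $N_j=\lfloor r^{2-j/s}\rfloor$ for $0\le j<s$, $N_s=0$ and $\tau_j=\lfloor N_j/(cr)\rfloor$. For $1\le j\le s$ we have $\tau_j+1\ge r^{1-j/s}/c$, and so
\begin{equation}\label{eq:ratio}
N_{j-1}\le c\,r^{1+1/s}(\tau_j+1).
\end{equation}
We read the rows in order and build subspaces $\cV=\cV_0\supseteq\dots\supseteq\cV_s=0$ with $\dim\cV_j\le N_j$.

\begin{itemize}
\item \textbf{Step 1: One stage.}

Stage $j$ starts with the operator $\Sigma=\theta^2I$ on $\cV_{j-1}$. Let $\cW$ be the span of the eigenvectors of the current $\Sigma$ with eigenvalue at most $2\theta^2$. If $\dim\cW\le N_j$, end the stage with $\cV_j=\cW$. Otherwise read the next row $a$, and \emph{accept} it if
\[
\sv_{\tau_j+1}(J_\cW(a))>\theta\qquad\text{and}\qquad|a|\le2^k+1 .
\]
On acceptance, add $J^\top J$ to $\Sigma$, where $J=J_{\cV_{j-1}}(a)$. Then repeat.

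By Lemma~\ref{lem:rank} and Markov's inequality, each row read is accepted with conditional probability at least $2^{-k}-4^{-k}\ge2^{-k-1}$.

\item \textbf{Step 2: Few acceptances are needed.}

We use a determinant potential, as in \cite{abbasi}. Let $\Pi_\cW$ be the projection onto $\cW$. Since $\Sigma^{-1}\succeq\Pi_\cW/(2\theta^2)$, an acceptance multiplies $\det\Sigma$ by
\[
\det(I+J\Sigma^{-1}J^\top)\ge(3/2)^{\tau_j+1}.
\]
Accepted rows have $\|J\|\le C$. After $m$ acceptances in the stage, it follows that
\[
(3/2)^{m(\tau_j+1)}\le(1+Cm/\theta^2)^{N_{j-1}} .
\]
By Eq.~\eqref{eq:ratio}, $m\le m_0:=Cr^{1+1/s}\log(r/\varepsilon)$. If $d\ge2^{k+3}sm_0$, a Chernoff bound shows that all stages end before the rows run out, except with probability $e^{-d/C}$.

\item \textbf{Step 3: Combining the stages.}

Let $|Q|_*^2$ be the sum of $|Q[a]|^2$ over all accepted rows, so $|Q|_*\le C\sqrt{m_0}\,|Q|$. For $Q\in\cV_{j-1}$, the final operator $\Sigma$ of stage $j$ gives
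\[
|Q|_*^2\ge\ip Q{(\Sigma-\theta^2I)Q}\ge\theta^2\dist(Q,\cV_j)^2 .
\]
Given $Q_0\in\cV$, let $Q_j$ be the projection of $Q_{j-1}$ onto $\cV_j$. Then
\[
|Q_{j-1}-Q_j|\le|Q_{j-1}|_*/\theta,\qquad |Q_j|_*\le(1+C\sqrt{m_0}/\theta)\,|Q_{j-1}|_* .
\]
Since $Q_s=0$, summing gives $|Q_0|\le(r/\varepsilon)^C|Q_0|_*$.
\end{itemize}
Finally $|Q_0|_*\le\sqrt{sm_0}\max_i|Q_0[a_i]|$, which proves Eq.~\eqref{eq:stable}.\qed

\subsection{Limits of Single-Feature Marginals}

We now isolate the information carried by one-dimensional marginals. In the \emph{separate-sample model}, the learner receives $n$ draws from the law of feature $i$ at time $t$, for each $i$ and $t$. Given the trajectory, the draws are independent across features as well as across time.

We use the trajectory
\begin{equation}\label{eq:path}
A_t=\cos\phi_t\,A_0+\sin\phi_t\,A_T,\qquad\phi_t=\frac{\pi t}{2T},
\end{equation}
where $A_0$ and $A_T$ are independent with i.i.d.\ $N(0,1/r)$ entries. Each $A_t$ is $1$-smoothed, and the evolution becomes arbitrarily slow as $T$ grows.

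\begin{theorem}\label{thm:lower}
Fix $\beta$ and $\sigma>0$. Let $\mu$ be any $\beta$-sub-Gaussian source, and let $w$ be an independent uniformly random unit vector. The learner is given $\mu$, $A_0$, $w$ and separate samples along Eq.~\eqref{eq:path}. It is also given a total of $l$ complete examples $(Z,X_t)$ at prescribed times. Then every predictor $\hat f$ that it outputs satisfies, on a new example,
\[
\E\big(\hat f(X_T)-\ip wZ\big)^2\ \ge\ 1-C(\beta,\sigma)\,\frac{d\,\big(l+\log^3(dnT)\big)}{r^2}.
\]
\end{theorem}

The zero predictor has error $1$. For $d=r$, a constant improvement on it needs $nT\ge\exp(\Omega(d^{1/3}))$ or $l=\Omega(d)$. The latter is the order needed to fit a linear model from scratch. The sample bound remains superpolynomial whenever $d\le r^{2-\Omega(1)}$, so it also applies in the range of Theorem~\ref{thm:stable}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}\quad
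Put $N=dnT$. We may assume $\log N\le r/4$, since otherwise the bound is trivial for $C\ge16$.

All mutual informations below are conditional on $w$ and on the source vectors of the $l$ complete examples. Let $g_i$ be row $i$ of $A_T$. Let $O_i$ consist of row $i$ of $A_0$ and all observed values of feature $i$. Under the conditioning, the pairs $(g_i,O_i)$ are independent.

\begin{itemize}
\item \textbf{Step 1: Each feature reveals little about its row.}

We show that
\begin{equation}\label{eq:rowinfo}
I(g_i;O_i)\le C(l+\log^3N).
\end{equation}
The observations are independent given the rows of $A_0$ and $A_T$, so their informations are subadditive. Each complete example contributes at most $\frac12\E\log(1+|Z|^2/(r\sigma^2))\le1/(2\sigma^2)$. For the separate samples we use the covering method of \cite{yang}, with a cover built from moments as in \cite{ghosal}.

Write $a$ and $g$ for the two rows, and condition on $a$. Suppose first that $|a|,|g|\le2$. Let $B=4\sqrt{\log N}/\sigma$ and
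\[
\psi_g(u,v)=\E e^{\mathrm iB\ip{ua+vg}Z}=\sum_{j,k}c_{jk}u^jv^k .
\]
Sub-Gaussianity gives
\[
\sum_{j,k}2^{j+k}|c_{jk}|\le\E e^{2B|\ip aZ|+2B|\ip gZ|}\le4e^{32\beta^2B^2}\le N^C.
\]
Truncate the series at degree $C\log N$, and round its $O(\log^2N)$ coefficients to precision $N^{-C}$. This divides the ball $|g|\le2$ into at most $\exp(C\log^3N)$ cells. Within a cell, the functions $\psi_g$ differ by at most $N^{-8}$ on $[-1,1]^2$.

Let $f_{g,t}$ be the density of the feature at time $t$. Its Fourier transform at frequency $Bu$ is
\[
\psi_g(u\cos\phi_t,u\sin\phi_t)\,e^{-\sigma^2B^2u^2/2}.
\]
Let $g'$ be a fixed representative of the cell of $g$. Fourier inversion gives $\|f_{g,t}-f_{g',t}\|_\infty\le CN^{-8}$. Both densities have bounded second moments. Splitting the line at $|x|=N^2$ therefore gives $\TV(f_{g,t},f_{g',t})\le CN^{-4}$.

Let $f_*$ be the Cauchy density, and put $q_t=(1-N^{-4})f_{g',t}+N^{-4}f_*$. Gaussian smoothing and Chebyshev's inequality give $f_{g,t}\le Cf_*$. For any densities $f$ and $q$,
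\[
\KL(f\|q)\le\int_{f>q}\Big[(f-q)\log\frac fq+q\log\frac fq\Big]\le\TV(f,q)\Big(1+\log\sup\frac fq\Big).
\]
Hence $\KL(f_{g,t}\|q_t)\le CN^{-4}\log N$. The total over the $nT$ samples is at most $C$.

Put the event $\max(|a|,|g|)>2$ into one further cell, with reference density $f_*$. Its probability is at most $2e^{-r/2}$, and $\KL(f_{g,t}\|f_*)\le C(1+|a|^2+|g|^2)$. By Cauchy--Schwarz, its expected contribution is at most $CNe^{-r/4}\le C$.

Mutual information is at most the entropy of the cell plus the expected divergence from the reference law of that cell. This proves Eq.~\eqref{eq:rowinfo}.

\item \textbf{Step 2: Only a $1/r$ fraction is relevant to a new example.}

Let $(Z,X)$ be the new example, so $X_i=\ip{g_i}Z+\sigma\xi_i$. Given $Z=z$, the variable $X_i$ is $N(0,v)$ with $v=\sigma^2+|z|^2/r$. Let $G$ have the posterior law of $\sqrt r\,g_i$ given $O_i$.

Apply Lemma~\ref{lem:ent}(b) with $u=|z|^2/(rv)$. The divergence of the law of $X_i$ given $O_i$ and $Z=z$ from $N(0,v)$ is at most
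\[
\frac{|z|^2}{r\sigma^2}\,\mathsf D\big(\ip Gz/|z|\big).
\]
Now average over $z$ with Lemma~\ref{lem:ent}(a), and then over $O_i$. This gives
\begin{equation}\label{eq:dilute}
I(X_i;O_i\mid Z)\le\frac{I(g_i;O_i)}{r\sigma^2}.
\end{equation}

\item \textbf{Step 3: From information to prediction error.}

Let $O=(O_1,\dots,O_d)$, which is independent of $Z$. The chain rule and independence across rows give
\[
I(Z;X,O)\le I(Z;X)+I(X;O\mid Z)=I(Z;X)+\sum_iI(X_i;O_i\mid Z).
\]
To bound $I(Z;X)$, round $v$ up to $\hat v=\sigma^2(1+j/d)$ with $j\ge0$ an integer. Then $\KL(N(0,vI_d)\|N(0,\hat vI_d))\le1/2$. Also $\E j\le1+d/\sigma^2$, so $j$ has entropy at most $C\log d$. Thus $I(Z;X)\le C\log d$. Using Eqs.~\eqref{eq:rowinfo} and \eqref{eq:dilute} and $d\ge r$,
\[
I(Z;X,O)\le Cd\,(l+\log^3N)/r .
\]

Let $\bar Z$ be the posterior mean of $Z$, which does not depend on $w$. By the Gibbs variational inequality, a law $\mu'$ with mean $y$ satisfies $\KL(\mu'\|\mu)\ge|y|^2/(2\beta^2)$. Hence $\E|\bar Z|^2\le2\beta^2I(Z;X,O)$.
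\end{itemize}
The best predictor is $\ip w{\bar Z}$, and its error is $1-\E|\bar Z|^2/r$. The theorem follows.\qed

\subsection{Discussion}

\subsubsection{Exact single-feature marginals can also fail}

Let $\mu$ be a mixture of two Gaussians with unequal weights, with mean zero and identity covariance. Let the first component have mean $m_1$ and a covariance $\Sigma_1$ with distinct eigenvalues. Then $\cG$ is finite. The law of $\ip aZ$ depends only on $\ip a{m_1}$, $a^\top\Sigma_1a$ and $|a|^2$. For $r\ge4$, almost every row can therefore move along a curve without changing its marginal. So order two in Theorem~\ref{thm:id} is optimal.

\subsubsection{The exceptional set is needed}

Let $\mu$ have density $1+\operatorname{sign}(z_1z_2z_3)$ with respect to $N(0,I_3)$. The matrices $I_3$ and $\operatorname{diag}(-1,1,1)$ give the same pairwise marginals but different joint laws.

Genericity need not come from the drift, however. Let $A_t=\Phi_tA_0$, where the $\Phi_t$ are any fixed invertible matrices, such as permutations. For almost every $A_0$, Theorem~\ref{thm:id} applies at all times $t$.

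\section{Framework Implementations}

\subsection{Two Illustrations}

It remains to estimate $S(A_t)$. Let $h_k(x)=\E(x+\mathrm i\sigma g)^k$ with $g\sim N(0,1)$. These scaled Hermite polynomials remove the noise, since $\E h_k(y+\sigma g)=y^k$. Define the \emph{single-feature encodings}
\[
u_{t,i,k}=\frac1n\sum_{x\in\text{batch }t}h_k(x_i),\qquad 1\le k\le p .
\]
The Gaussian kernel mean embedding and kernel density estimate used in DAL are, up to scale, Gaussian convolutions of the empirical marginal. Either one determines $u_{t,i,k}$ through its first $p$ moments.

\medskip
\emph{A. PMT-P (pair statistics).} If pair statistics can be recorded, set
\[
\hat S_{t,k,i,j}=\frac1n\sum_{x\in\text{batch }t}h_{k-1}(x_i)\,x_j\quad(i\ne j),\qquad\hat S_{t,k,i,i}=u_{t,i,k}.
\]
This estimate is unbiased and is available from time $t_0=1$.

\medskip
\emph{B. PMT-F (fluctuations).} Suppose that only the single-feature encodings are recorded, all computed from the same batch. Put $\Delta_{t,i,k}=\sqrt{n/2}\,(u_{t,i,k}-u_{t-1,i,k})$. The batches are independent and $\E\Delta_{t,j,1}=0$. So for $i\ne j$,
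\begin{equation}\label{eq:fluct}
\E\big[\Delta_{t,i,k-1}\Delta_{t,j,1}\big]=\tfrac12\big(S(A_t)+S(A_{t-1})\big)_{k,i,j}.
\end{equation}
For a window length $m$ and $t\ge t_0=2m$, set
\[
\hat S_{t,k,i,j}=\frac1m\sum_{v=0}^{m-1}\Delta_{t-2v,i,k-1}\Delta_{t-2v,j,1}\quad(i\ne j),\qquad
\hat S_{t,k,i,i}=\frac1m\sum_{v=0}^{m-1}u_{t-2v,i,k}.
\]

That summaries of a common sample retain dependence is known from the broken-sample problem \cite{degroot,bai,gong}. It singles out pairs here. The signal in Eq.~\eqref{eq:fluct} does not decay with $n$, whereas joint cumulants of $j\ge3$ of the variables $\Delta$ decay as $n^{1-j/2}$.

\subsection{Optimization}

\subsubsection{Optimization Algorithm}

Let $L\ge1$ bound the operator norms of the first two derivatives of $S$ on $\{\|A\|\le d+1\}$. For $\Gamma\ge1$, call a rank-$r$ matrix $A$ \emph{$\Gamma$-regular} if $\|A\|\le d$, $\|A^+\|\le\Gamma$ and
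\begin{equation}\label{eq:regular}
\dist(H,A\fg)\le\Gamma\,|DS(A)H|\qquad\text{for all }H\in\R^{d\times r}.
\end{equation}
This property is preserved by $A\mapsto AR$ for $R\in\cG_p$. Put $\delta_0=1/(34\Gamma L)$, and let $\nu>0$ be a bound on the estimation error. Algorithm~\ref{alg} solves a short sequence of ridge regressions at each time step.

\begin{algorithm}[h]
\caption{Pairwise Marginal Transport}\label{alg}
\begin{algorithmic}
\STATE Input: $A_0$, $\mathbf W$, $M_2,\dots,M_p$, $t_0$, $L$, $\delta_0$, $\nu$.
\STATE Set $\hat A=A_0$, and use $\hat A_t=A_0$ for $t<t_0$.
\FOR{$t=t_0,\dots,T$}
\STATE Compute $\hat S_t$ and set $\delta=\delta_0$.
\WHILE{$L\delta^2\ge\nu$}
\STATE Solve Eq.~\eqref{eq:pmt} with $\lambda=(L\delta)^2$. Set $\hat A\leftarrow\hat A+H$ and $\delta\leftarrow\delta/2$.
\ENDWHILE
\STATE Output $\hat A_t=\hat A$ and the model $(\hat A_t^+)^\top\mathbf W$.
\ENDFOR
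\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence Analysis}

Let $\cG_p^0$ be the identity component of $\cG_p$. The first result adapts the error-bound analysis of the Levenberg--Marquardt method \cite{yamashita}.

\begin{proposition}\label{prop:lm}
Suppose that $\nu\le L\delta_0^2$ and $|A_{t_0-1}-A_0|\le\delta_0/2$. For $t_0\le t\le T$, suppose that $A_t$ is $\Gamma$-regular, $|A_t-A_{t-1}|\le\delta_0/2$ and $|\hat S_t-S(A_t)|\le\nu$. Then for each such $t$ there is $R_t\in\cG_p^0$ with $|\hat A_t-A_tR_t|\le68\Gamma\nu$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop:lm}}\quad
Consider one inner iteration. Suppose that $|\hat A-A|\le\delta$ for some $A\in A_t\cG_p^0$.

The choice $H^*=A-\hat A$ has residual at most $L\delta^2+\nu\le2L\delta^2$ in Eq.~\eqref{eq:pmt}. Its objective value is thus at most $5L^2\delta^4$. So the minimizer has $|H|\le3\delta$ and residual at most $3L\delta^2$.

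The new error $E=H-H^*$ satisfies $|E|\le4\delta$ and $|DS(\hat A)E|\le5L\delta^2$. Hence $|DS(A)E|\le9L\delta^2$.

Let $AK$ be the orthogonal projection of $E$ onto $A\fg$. Then $|AK|\le4\delta$ and $\|K\|\le4\Gamma\delta$. Since $K$ is skew, $|A(e^K-I-K)|\le|AK|\,\|K\|/2$. By Eq.~\eqref{eq:regular},
\[
|\hat A+H-Ae^K|\le9\Gamma L\delta^2+8\Gamma\delta^2\le17\Gamma L\delta^2\le\delta/2 .
\]
So the supposition holds at the next iteration, with $Ae^K$ in place of $A$.

The last $\delta$ used has $L\delta^2<4\nu$. The final error is therefore at most $\min(68\Gamma\nu,\delta_0/2)$. One step of drift adds at most $\delta_0/2$, so the supposition also holds when the next batch starts. It holds at time $t_0$ by assumption.\qed

\begin{proposition}\label{prop:reg}
Let $A$ have rank $r$, with $\|A\|\le d$ and $\|A^+\|\le B$, where $B\ge1$. Suppose that $|K\cdot M_k|\le B\max_i|(K\cdot M_k)[a_i]|$ for all skew $K$ and $3\le k\le p$. Then $A$ is $\Gamma$-regular with $\Gamma=3dLB^3/\kappa$.
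\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop:reg}}\quad
Given $H$, put $y=|DS(A)H|$. The block $k=2$ of $DS(A)H$ is $E=HA^\top+AH^\top$. Let $K$ be the skew part of $A^+H$. Direct multiplication gives
\[
H-AK=\big(I-\tfrac12AA^+\big)E\,(A^+)^\top .
\]
So $|H-AK|\le By$, and $|DS(A)(AK)|\le2LBy$.

The block $(k,i)$ of $DS(A)(AK)$ is $A\,(K\cdot M_k)[a_i]$. Hence $|K\cdot M_k|\le2LB^3y$ and $\dist(K,\fg)\le2LB^3y/\kappa$. Therefore $\dist(H,A\fg)\le By+2dLB^3y/\kappa$.\qed

\medskip
By Lemma~\ref{lem:grad}, almost every $A$ with $\|A\|\le d$ satisfies Proposition~\ref{prop:reg} for some finite $B$, even when $d=r$. Theorem~\ref{thm:stable} makes the constants polynomial.

\begin{theorem}\label{thm:track}
Fix $p\ge3$, $s\ge1$, $\beta$ and $\sigma\ge0$. There is a constant $C$, depending only on these, with the following property. Let $\mu$ be $\beta$-sub-Gaussian, let $d\ge Cr^{1+1/s}\log(r/\varepsilon)$, and let each of $A_1,\dots,A_T$ be $\varepsilon$-smoothed. For $\eta\in(0,1)$ and $\rho>0$, put
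\[
\Lambda=\Big(\frac{d\log(eT/\eta)}{\varepsilon\kappa}\Big)^{C},\qquad
\zeta=\begin{cases}n^{-1/2}&\text{for PMT-P},\\[2pt]
(1+\rho\sqrt n)\,m^{-1/2}+m\rho&\text{for PMT-F}.\end{cases}
\]
Assume $\rho,\zeta\le\Lambda^{-2}$, and run Algorithm~\ref{alg} with the parameters given in the proof. Outside an event of probability at most $\eta+Te^{-d/C}$, if $|A_t-A_{t-1}|\le\rho$ for all $t$, then
\[
\max_{t\le T}\ \min_{R\in\cG_p^0}|\hat A_t-A_tR|\le\Lambda\zeta .
\]
The work per batch is polynomial in $d$, $n$, $m$ and $\log(1/\zeta)$.
\end{theorem}

The total length of the trajectory does not appear in this bound. Since $((AR)^+)^\top\mathbf W=(A^+)^\top R\mathbf W$, every model fixed by $\cG_p^0$ is transported correctly. If $\cG_p$ is finite, this is every model.

For PMT-F, the choice $m=\lceil\rho^{-2/3}\rceil$ gives $\zeta\le4\rho^{1/3}$ for every batch size $n\le\rho^{-2}$.

\medskip
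\noindent\textbf{Proof of Theorem \ref{thm:track}}\quad
We verify the hypotheses of Proposition~\ref{prop:lm}.

\begin{itemize}
\item \textbf{Step 1: Regularity.}

Since $|M_k|\le\E|Z|^k\le Cr^{k/2}$, we may take $L=d^C$. Fix $t$. Gaussian concentration gives $|A_t|\le3\sqrt d\le d$, except with probability $e^{-d}$.

Condition on all columns of $A_t$ but one. The orthogonal complement of their span has dimension at least $d/2$. Along each of $\lceil d/2\rceil$ orthonormal directions in it, the remaining column has an independent Gaussian coordinate of variance $\varepsilon^2/r$. Its distance from the span is thus below $\varepsilon/\sqrt r$ with probability at most $0.7^{d/2}$. By Lemma~\ref{lem:std}(a), $\|A_t^+\|\le r/\varepsilon$, except with probability $r\,0.7^{d/2}$.

Now apply Theorem~\ref{thm:stable} to $M_3,\dots,M_p$, then Proposition~\ref{prop:reg}, and take a union bound over $t$. All of $A_1,\dots,A_T$ are $\Gamma$-regular with $\Gamma=(d/(\varepsilon\kappa))^C$, except with probability $Te^{-d/C}$.

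\item \textbf{Step 2: Estimation error.}

Condition on such a trajectory, with steps at most $\rho$. Sub-Gaussianity gives $\|h_k(X_{t,i})\|_{L^q}\le(dq)^C$ for $q\ge2$. For PMT-P, H\"older's inequality and Lemma~\ref{lem:std}(b) bound the $L^q$ error of each entry by $(dq)^Cn^{-1/2}$.

For PMT-F we have $|\E\Delta_{t,i,k}|\le d^C\rho\sqrt n$ and $\E\Delta_{t,j,1}=0$. The same two inequalities give
\[
\|\Delta_{t,i,k-1}\Delta_{t,j,1}\|_{L^q}\le(dq)^C(1+\rho\sqrt n).
\]
The $m$ terms of each average use disjoint batches, so Lemma~\ref{lem:std}(b) applies again. By Eq.~\eqref{eq:fluct}, the bias is at most $2mL\rho$. The diagonal entries obey the same bounds.

In both cases each entry has $L^q$ error at most $(dq)^C\zeta$. Apply Markov's inequality with $q=2+\log(pd^2T/\eta)$ and a union bound. With probability at least $1-\eta$,
\[
|\hat S_t-S(A_t)|\le\nu:=\big(d\log(eT/\eta)\big)^C\zeta\qquad\text{for all }t\ge t_0 .
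\]

\item \textbf{Step 3: Choosing the exponent.}

Take the exponent in $\Lambda$ sufficiently larger than those in $L$, $\Gamma$ and $\nu$. Then $\rho,\zeta\le\Lambda^{-2}$ implies
\[
\nu\le L\delta_0^2,\qquad\max(\rho,2\zeta)\le\delta_0/2,\qquad68\Gamma\nu\le\Lambda\zeta .
\]
For PMT-F and $t<t_0$, we have $|A_t-A_0|\le2m\rho\le2\zeta$. Proposition~\ref{prop:lm} covers $t\ge t_0$.
\end{itemize}
Each batch needs $O(\log(1/\zeta))$ ridge regressions of size polynomial in $d$.\qed

\section{Related Works}

The first related line is model reuse from small specifications \cite{zhou}. Ye et al.~\cite{ye} transport weights between feature spaces by optimal transport, and DAL \cite{dal} builds the cost from feature marginals. Other adaptation methods match covariances \cite{sun} or stored feature histograms \cite{eastwood}. Covariances leave a rotation undetermined, and Theorem~\ref{thm:id} shows that higher pairwise moments generically remove it. Gulrajani and Hashimoto \cite{gulrajani} study identifiability of linear domain maps through symmetries and third moments of the joint law. Gradual self-training \cite{kumar,wang} treats more general drift, but it needs complete feature vectors and its bounds grow with the number of steps. Theorem~\ref{thm:track} uses the stronger model in Eq.~\eqref{eq:model} and has neither limitation.

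The second line is identification of linear mixtures. For a single feature, the separate-sample model is unlinked linear regression \cite{azadkia,balabdaoui}. Theorem~\ref{thm:lower} gives a high-dimensional obstruction that holds even for sources where that problem is identifiable. Comon \cite{comon} showed that pairwise independence suffices to separate independent sources. Independence is relaxed in \cite{mesters,ribot} to zero patterns in moment or cumulant tensors. Those works treat an unknown but structured source, while we treat a known source with arbitrary dependence and a generic matrix. Finite Cram\'er--Wold theorems such as \cite{fraiman} use known projection directions, whereas our directions are the unknowns. The broken-sample literature \cite{degroot,bai} is the origin of the idea behind Eq.~\eqref{eq:fluct}. Recently, Gong, Wu and Xu \cite{gong} studied the detection and estimation of a hidden linear relation when complete covariate vectors and shuffled responses are observed. PMT-F observes no complete vector after initiation.

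The third line is the geometry of secant varieties. By Terracini's lemma, Lemma~\ref{lem:grad} says when generic tangent spaces fill their ambient space. Its exchange step is due to \AA dlandsvik \cite{adlandsvik} and Nenashev \cite{nenashev}. Blomenhofer and Casarotti \cite{blomenhofer} generalized it, and they conclude by using irreducibility of a group representation. Our spaces have no such structure in general. We use the restriction bound $b(\tau)$ in its place, and this yields the count $r-1$ needed for square matrices. To our knowledge, Theorems~\ref{thm:id} and~\ref{thm:stable} are the first identification and stability results for pairwise marginals that put no structural assumption on the source.

\section{Toy Example}

We report no numerical experiments. The following example puts the upper and lower bounds on one instance.

Let the coordinates of $Z$ be independent, with mean zero and supported on the two roots of $z^2=z+1$. They are bounded by $2$, and their second and third moments equal $1$. So $M_3=\sum_ie_i^{\otimes3}$, and $(K\cdot M_3)(e_i,e_i,e_j)=K_{ji}$ for $i\ne j$. With $p=3$ we therefore have $\fg=0$ and $\kappa=1$.

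Take $\sigma=1$, $d=\lceil r^{1.1}\rceil$, a uniformly random unit model $w$, and the trajectory in Eq.~\eqref{eq:path}. Let $T=r^{C_1}$ for a large integer constant $C_1$, and let $n\le T$. In both cases below the learner sees only single-feature encodings, and $r\to\infty$.

\begin{itemize}
\item \textbf{Each encoding uses its own sample.} By Theorem~\ref{thm:lower}, every method has mean squared error at least $1-o(1)$ at time $T$. This remains true with $o(r^{0.9})$ labeled examples.

\item \textbf{All encodings use the same batch.} Except with probability $e^{-\Omega(d)}$, the steps are at most $\rho=C\sqrt d/T$ and $\|A_T^+\|^2=O(r/d)$. Apply Theorem~\ref{thm:track} to PMT-F with $s=11$, $m=\lceil\rho^{-2/3}\rceil$ and $\eta=r^{-2}$. It gives $|\hat A_T-A_T|=o(1)$. The predictor $\ip w{\hat A_T^+x}$ then has error at most
\[
\|\hat A_T^+\|^2\big(|\hat A_T-A_T|^2+1\big)=o(1).
\]
After clipping it to $[-2\sqrt r,2\sqrt r]$, the failure event also contributes $o(1)$.
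\end{itemize}

The stream of encodings of each individual feature has the same law in the two cases. The whole difference comes from the dependence between their sampling errors.

\section{Conclusion}

For linearly evolving features, two is the smallest order of marginals that generically identifies the transport for every moment-determinate source. With slight redundancy and perturbation, pairs also allow polynomial-time tracking without labels or error accumulation. Separately sampled single-feature marginals need superpolynomially many samples, but encodings of a common batch reveal the necessary pair statistics through their fluctuations.

Two limitations remain. Our polynomial bounds are for fixed $p$ and need $d\gtrsim r^{1+1/s}\log(r/\varepsilon)$, with exponents that we have not optimized. For $d=r$ we prove identifiability and local convergence, and polynomial conditioning is open. We also assume a source law that is known and fixed. Allowing it to evolve together with the features is a natural next problem.

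\end{document}
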